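# Interest Aggregation Below an LRU Cache Can Increase the Load on the Producer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The benefit of Pending Interest Tables (PITs) is usually measured by the fraction of Interests they aggregate. We show that, for the producer, this measure can have the wrong sign. We consider a tree of routers without caches below one LRU cache of capacity $C$, with Poisson requests and constant link delays, and compare the producer's load with and without aggregation in the tree. With one layer of routers and instantaneous downloads from the producer, aggregation never lowers the load by more than a term that is exponentially small when $C$ well exceeds the number of objects requested per round trip. With any tree and instantaneous downloads, it multiplies the load by at most $(C+1)/2$, and this factor is sharp. With any tree and any constant download delay, it strictly raises the load in the many-object limit for every non-uniform popularity profile, provided the request rate per cache slot is below a threshold that depends only on the network. All three results concern the actual LRU policy.

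## I. Introduction

A router in a Content-Centric Network has two ways to avoid forwarding an Interest. It can answer from its Content Store (CS), or it can aggregate the Interest with an earlier one recorded in its PIT. Either way a packet is removed from the upstream link, so it is natural to count both as savings.

Dabirmoghaddam, Dehghan and Garcia-Luna-Aceves [1] carry out this accounting for a hierarchy of routers. They treat the stream leaving each level as Poisson, add up the Interests aggregated at all levels, and find the total too small to justify the PIT. Ghali *et al.* [2] reach a similar verdict. Analyses of a single router [3]–[5] quantify how much its PIT saves beyond its own CS. Aggregation also appears in the tree model of Carofiglio *et al.* [6] and in the exact analysis of timer-based hierarchies by Elsayed and Rizk [7], where objects do not compete for space.

To our knowledge, these works leave a more basic question untouched: *does aggregating Interests downstream of a cache reduce the load on the producer at all?* There is reason for doubt. An object that is pending downstream has just been requested from the cache, so the aggregated Interest would probably have gone no farther. Suppressing it saves the producer nothing, and it denies LRU a refresh. Lower caches are known to distort the stream seen by upper ones [8] and to hide recency from them [9]. We show that for PITs the distortion has a definite sign, and we find its worst-case size.

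Section II describes the model, a tree of routers without caches below one LRU cache. Section III assumes instantaneous downloads from the producer and gives exact results for finite systems. For one layer of routers, a coupling shows that aggregation only ever replaces cached objects by less popular ones. For any tree, the load grows by a factor of at most $(C+1)/2$, and no smaller factor works. Competitive analysis [10] gives only the factor $C$.

Section IV allows any tree and a non-zero download delay. It proves a strict increase in the many-object limit for every non-uniform profile, when the request rate per cache slot is small enough. This requires justifying the characteristic-time approximation [11], [12]. The usual justifications [11], [13], [14] need the objects to refresh the cache independently, which fails here because a miss delays the refresh. Section V gives an example in which 70% of Interests are aggregated and the producer's load rises by 25%.

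## II. A Caching Router Above a Tree of PITs

The *root* router has a PIT and an LRU cache of capacity $C$. It downloads a missing object from the producer in constant time $d\ge0$ and inserts it on arrival, as in [1]. Below the root is a finite tree of *access routers*, which have no CS. Each link has a constant positive round-trip time. Let $r_v$ be the round-trip time from router $v$ to the root, and put
$$\Delta=\max_v r_v,\qquad D=\Delta+d.$$

There are $N>C$ objects, with rates $\lambda_1\ge\dots\ge\lambda_N>0$ and total rate $\Lambda$. Consumers at access router $v$ issue *requests* for object $i$ as a Poisson process of rate $w_v\lambda_i$, and all these processes are independent. The weights $w_v\ge0$ sum to one and are positive at the leaves. By the *network* we mean the tree, its weights and its delays, including $d$.

We compare two configurations. With aggregation *on*, the access routers keep PITs. With aggregation *off*, they forward every Interest. The root aggregates in both. The stationary rates of downloads from the producer are $L_{\rm on}$ and $L_{\rm off}$.

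The *$n$-fold system* has $n$ copies of each object, each with the original rate, and capacity $nC$. Its loads are $L^{(n)}_{\rm on}$ and $L^{(n)}_{\rm off}$. The many-object limit is $n\to\infty$.

The stationary regime is a well-defined function of past requests. Indeed, requests for objects $1,\dots,C$, each preceded and followed by a silence longer than $D$, empty all PITs and fix the LRU list.

Shift each router's clock by its one-way delay to the root. This preserves the law of the requests. Interests now travel instantly, and data reach $v$ a time $r_v$ after leaving the root.

A *touch* is a hit at the root or the completion of a download. The cache holds the $C$ most recently touched objects. The *age* $Y$ of an object is the time since its last touch. During a download we let $Y$ be minus the remaining download time.

Every PIT entry at $v$ is removed $r_v$ after the touch that serves it. Hence an object with $Y\ge\Delta$ has no PIT entry anywhere. A request at time $t$ is served by a touch in $(t-\Delta,t+d]$, and every touch comes at most $d$ after a request. So if $g$ is the time since the object's last request,
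$$g-d\le Y\le g+\Delta. \tag{1}$$

We shall use one elementary observation twice.

**Lemma 1.** *Suppose that $\sum_i(f_i-f_i^0)(d+1/\lambda_i)=0$, and that each $f_i-f_i^0$ has the sign of $\lambda_i-\lambda_c$ for some $\lambda_c>0$. Then $\sum f_i>\sum f_i^0$, unless all $\lambda_i$ are equal, in which case the sums agree.*

*Proof.* We have $(d+1/\lambda_c)\sum(f_i-f_i^0)=\sum(f_i-f_i^0)(1/\lambda_c-1/\lambda_i)$. The $i$th term on the right is positive unless $\lambda_i=\lambda_c$. The case of equal rates follows from the first hypothesis. ∎

## III. Exact Analysis with Instantaneous Downloads

Throughout this section $d=0$. Every Interest that reaches the root is then a touch and is answered at once. The touch streams therefore do not depend on the cache, and they are independent across objects.

### A. Computing the Age Distribution

Suppose that all access routers are children of the root. Consider an object of rate $\lambda$ with aggregation on. Router $v$ forwards a renewal stream whose gaps are $r_v$ plus an exponential time of rate $\mu=w_v\lambda$. The stationary age of this stream exceeds $t$ with probability
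$$\frac{1+\mu(r_v-t)}{1+\mu r_v}\quad(t\le r_v),\qquad \frac{e^{-\mu(t-r_v)}}{1+\mu r_v}\quad(t\ge r_v).$$
Multiplying over the routers gives
$$\mathbb P(Y>t)=e^{-\lambda H_\lambda(t)},\qquad H_\lambda(t)=\sum_v\int_0^t\frac{w_v\,du}{1+\lambda w_v(r_v-u)^+}. \tag{2}$$
With aggregation off, the same probability is $e^{-\lambda t}$.

The function $H_\lambda$ is an increasing bijection of $[0,\infty)$. For each $t>0$, $H_\lambda(t)$ is strictly decreasing in $\lambda$. Aggregation thus makes every object look older, and it does so most for the popular ones.

### B. Comparing the Two Caches

Let $Y_1,\dots,Y_N$ be the stationary ages with aggregation on, and set $X_i=H_{\lambda_i}(Y_i)$. This is the quantile transformation used in Lehmann's comparison of experiments [15]. By (2), the $X_i$ are independent exponentials of rates $\lambda_i$, so they can serve as the ages with aggregation off. Let $\mathcal C_{\rm on}$ and $\mathcal C_{\rm off}$ index the $C$ smallest $Y_i$ and the $C$ smallest $X_i$, respectively.

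Take $i\in\mathcal C_{\rm off}\setminus\mathcal C_{\rm on}$ and $j\in\mathcal C_{\rm on}\setminus\mathcal C_{\rm off}$. Then $X_i<X_j$ and $Y_i>Y_j$. If $\lambda_i\le\lambda_j$, we would have
$$X_i=H_{\lambda_i}(Y_i)>H_{\lambda_i}(Y_j)\ge H_{\lambda_j}(Y_j)=X_j,$$
a contradiction. Hence $\lambda_i>\lambda_j$, and
$$\Gamma=\mathbb E\Big[\sum_{i\in\mathcal C_{\rm off}}\lambda_i-\sum_{i\in\mathcal C_{\rm on}}\lambda_i\Big]\ge0 .$$

If $\lambda_i>\lambda_j$ for some pair, the conditions $Y_i>Y_j$ and $X_i<X_j$ hold on a non-empty open set of ages. Give $C-1$ other objects very small ages and the rest very large ones. The two caches then differ with positive probability, so $\Gamma>0$.

Since Poisson arrivals see time averages (PASTA), requests for objects outside $\mathcal C_{\rm on}$ arrive at rate $L_{\rm off}+\Gamma$. Each causes a download unless it is aggregated. Let $R$ be the rate of the aggregated ones, and let $Q$ be the number of objects of age below $\Delta$. A request counted in $R$ finds its own object with age below $\Delta$ and $C$ other objects younger still. Therefore $R\le\Lambda\,\mathbb P(Q>C)$.

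The variable $Q$ is a sum of independent indicators with mean
$$\bar Q=\sum_i\big(1-e^{-\lambda_iH_{\lambda_i}(\Delta)}\big)\le\Lambda\Delta .$$
When all $r_v$ are equal, $Q$ is the number of distinct objects pending in the access layer. Chernoff's bound on $Q$ completes the proof of parts (a) and (b) below.

**Theorem 1.** *Let $d=0$, and let all access routers be children of the root.*

*(a) The stationary caches can be coupled so that every object held only with aggregation on is strictly less popular than every object held only with it off.*

*(b) $L_{\rm on}=L_{\rm off}+\Gamma-R$, where $\Gamma\ge0$ vanishes exactly when popularity is uniform. If $\bar Q<C$, then*
$$0\le R\le\Lambda\,e^{-(C-\bar Q)^2/(2C)}.$$

*(c) If $\bar Q<C$, then $\lim L^{(n)}_{\rm on}/n\ge\lim L^{(n)}_{\rm off}/n$, with equality exactly when popularity is uniform.*

*Proof of (c).* Define $T$ and $T_0$ by
$$\sum_ie^{-\lambda_iH_{\lambda_i}(T)}=N-C=\sum_ie^{-\lambda_iT_0}.$$
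By the law of large numbers, the $nC$th smallest age tends to $T$ with aggregation on and to $T_0$ with it off. By (b), the term $R$ of the $n$-fold system tends to zero. The limits are therefore $\sum f_i$ and $\sum f_i^0$, where
$$f_i=\lambda_ie^{-\lambda_iH_{\lambda_i}(T)},\qquad f_i^0=\lambda_ie^{-\lambda_iT_0}. \tag{3}$$
The difference $f_i-f_i^0$ has the sign of $T_0-H_{\lambda_i}(T)$, which is continuous and strictly increasing in $\lambda_i$. Since $\sum(f_i-f_i^0)/\lambda_i=0$, this function has a zero in $[\lambda_N,\lambda_1]$. Lemma 1 applies. ∎

The threshold in (c) cannot be raised. If $\bar Q>C$, then $T<\Delta$, and a positive fraction of objects are pending at the farthest router but absent from the cache. Then $R$ is of order $n$, and aggregation lowers the load for uniform popularity.

### C. Computing the Worst-case Increase

Now let the tree be arbitrary. Put $\mathcal B=\{C,\dots,N\}$ and $\beta=\sum_{j\in\mathcal B}\lambda_j$. Among the requests for $\mathcal B$, call one a *switch* if it names a different object from its predecessor. Switches occur at rate
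$$\sigma=\sum_{j\in\mathcal B}\frac{\lambda_j(\beta-\lambda_j)}{\beta}=\frac2\beta\sum_{j<l\text{ in }\mathcal B}\lambda_j\lambda_l .$$

**Lemma 2.** *An interval of length $t$ contains requests for two distinct members of $\mathcal B$ with probability at most $\sigma t/2$.*

*Proof.* Rescale time so that $t=1$. The function
$$\psi(x)=\int_0^1e^{-\beta u}\,\frac{1-e^{-x(1-u)}}{x}\,du$$
is decreasing. Conditioning on the first request, the probability in question is
$$\sum_j\lambda_j(\beta-\lambda_j)\psi(\beta-\lambda_j)=\sum_{j<l}\lambda_j\lambda_l\big[\psi(\beta-\lambda_j)+\psi(\beta-\lambda_l)\big].$$
It suffices to bound each bracket by $1/\beta$.

Put $x=\lambda_j$ and $y=\beta-x$. Since $\beta-\lambda_l\ge x$, the bracket is at most $\psi(x)+\psi(y)$. The displayed formula, applied to two objects of rates $x$ and $y$, gives
$$xy\,[\psi(x)+\psi(y)]=(1-e^{-x})(1-e^{-y}).$$
So we need $h(x)h(y)\ge x+y$, where $h(x)=x/(1-e^{-x})\ge\max(x,1+x/2)$. If $x,y\le2$, this follows from
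$$(1+x/2)(1+y/2)=x+y+(1-x/2)(1-y/2).$$
If, say, $x\ge2$, it follows from $x(1+y/2)\ge x+y$. ∎

With aggregation off, the most recently requested member $J$ of $\mathcal B$ is cached, because only $C-1$ objects lie outside $\mathcal B$. The other cached objects have total rate at most $\lambda_1+\dots+\lambda_{C-1}$. Hence $L_{\rm off}\ge\mathbb E[\beta-\lambda_J]=\sigma$.

With aggregation on, the touches form a subsequence of the requests. A touch in $\mathcal B$ can miss only if the previous touch in $\mathcal B$ named another object. Passing to a subsequence cannot increase the number of switches, so these misses have rate at most $\sigma$.

A touch of an object $i<C$ can miss only if two distinct members of $\mathcal B$ were requested since its previous touch. The gaps between touches of $i$ partition the time axis and are independent of the requests for $\mathcal B$. By Lemma 2, object $i$ misses at rate at most $\sigma/2$. Altogether $L_{\rm on}\le\sigma+(C-1)\sigma/2$, which proves the following inequality.

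**Theorem 2.** *Let $d=0$. For every tree and every popularity profile,*
$$L_{\rm on}\le\frac{C+1}{2}\,L_{\rm off}.$$
*For every $C$ the factor is best possible, even with one access router and $C+1$ objects.*

*Proof of sharpness.* Take one access router with round-trip time 1. Let $\lambda_i=m^2$ for $i<C$, let $\lambda_C=m$ and $\lambda_{C+1}=1/m$, and let $m\to\infty$.

With aggregation on, all gaps between touches of object $i$ exceed 1. So $\pi_i=\lambda_i/(1+\lambda_i)$ is both its touch rate and its probability of being touched in a given unit interval. A touch misses if every other object was touched in the preceding unit of time. Thus
$$L_{\rm on}\ge(C+1)\prod_i\pi_i=\frac{C+1-o(1)}{m}.$$

With aggregation off, $L_{\rm off}=\sum_i\lambda_i\mathbb P(X_i=\max_jX_j)$, where the $X_i$ are independent exponentials. The terms $i=C$ and $i=C+1$ are each at most $1/m$. Every other term is at most $\lambda_i\mathbb E[\lambda_CX_i\cdot\lambda_{C+1}X_i]=2/m^2$. So $L_{\rm off}\le(2+o(1))/m$. ∎

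## IV. Hierarchies with Non-zero Download Delays

We now allow any tree and any $d\ge0$. We first analyze a *timer system*, in which the root evicts an object when its age reaches a constant $T\ge2\Delta$. Objects are independent in that system. Section IV-C transfers the conclusions to LRU.

### A. Computing the Loss of Cache Lifetime

An object of rate $\lambda$ repeats a cycle consisting of an exponential wait, a download, and a sojourn in the cache. Write the mean sojourn as $(Z-1)/\lambda$. By renewal theory, the download rate is
$$f=\frac{\lambda}{\lambda d+Z}, \tag{4}$$
and the object is out of the cache with probability $f\,(d+1/\lambda)$.

With aggregation off, $Z=e^{\lambda T}$, as in [1], [3]. With aggregation on, define the *handicap* $b=b(\lambda,T)$ by $Z=e^{\lambda(T-b)}$. Aggregation acts on the object as if it shortened the timer by $b$.

**Lemma 3.** *There are constants $K_1,\lambda_0,b_0>0$, depending only on the network, such that for all $T\ge2\Delta$:*

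1. *$b$ is continuous in $\lambda$ and $T$, and $0<b\le\min(\Delta,K_1\lambda)$;*
2. *$b$ is strictly increasing in $\lambda$ on $(0,\lambda_0]$;*
3. *$b\ge b_0$ for $\lambda\ge\lambda_0$.*

*Proof.* Divide a sojourn into *rounds*, each ending when the age reaches $\Delta$. All PITs are empty at such a moment. The first round, of type 1, begins when the download completes. After each round, the object is evicted if no request arrives within $s=T-\Delta$. Otherwise that request begins a round of type 0.

Let $(Z_j-1)/\lambda$ be the mean length of a round of type $j$. A sojourn contains on average $e^{\lambda s}-1$ rounds of type 0 and time $(e^{\lambda s}-1)/\lambda$ outside rounds. Hence
$$Z=Z_1+(e^{\lambda s}-1)Z_0 .$$

Define the *extended round* to last until a time $\Delta$ has passed without any request. It contains the round and has mean length $(e^{\lambda\Delta}-1)/\lambda$. So $A_j=1-Z_je^{-\lambda\Delta}$ lies in $[0,1-e^{-\lambda\Delta}]$, and
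$$e^{-\lambda b}=1-u,\qquad u=(1-e^{-\lambda s})A_0+e^{-\lambda s}A_1. \tag{5}$$
This gives $0\le b\le\Delta$.

*Small rates.* By Wald's identity, $e^{\lambda\Delta}A_j$ is the mean number of requests that fall in the extended round after the round has ended. Expand this mean according to the number $l$ of further requests during the download ($l=0$ for type 0) and the number $m$ of requests in the extended round.

The $(l,m)$ term integrates $\lambda^{l+m}e^{-\lambda t}$, with a total duration $t\le d+(m+1)\Delta$, against a count in $[0,m]$ that does not depend on $\lambda$. The domain has measure $\Delta^md^l/l!$, with the origins of requests weighted by $w$. The series converges uniformly for complex $\lambda$ near zero, so $A_j$ is analytic there. It also converges locally uniformly for $\lambda>0$, because $m$ is geometric and $l$ is Poisson. This gives continuity.

The count vanishes unless $m\ge2$, so the leading term has $l=0$ and $m=2$. It is the same for both types. To compute it, let the round begin at time 0 on behalf of a request from $v$. The next request, from $v'$ at time $x$, must be aggregated. This means $x<r_{v\wedge v'}$, where $v\wedge v'$ is the lowest common ancestor and $r=0$ at the root. The last request must fall in $(\Delta,\Delta+x)$. Consequently
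$$A_j=K\lambda^2+O(\lambda^3),\qquad K=\tfrac12\sum_{v,v'}w_vw_{v'}\,r_{v\wedge v'}^2>0 .$$

Since $A_1-A_0=O(\lambda^3)$ and $\lambda se^{-\lambda s}\le1$, Eq. (5) gives $u=K\lambda^2+O(\lambda^3)$ and $\lambda\,\partial_\lambda u=2K\lambda^2+O(\lambda^3)$, uniformly in $s$. Hence
$$b=K\lambda+O(\lambda^2),\qquad \partial_\lambda b=K+O(\lambda) \tag{6}$$
uniformly in $T$. This determines $\lambda_0$ and proves statement 2. Together with $b\le\Delta$, it also gives $K_1$.

*Large rates.* When $d=0$, rounds of type 0 alternate with exponential waits. Therefore $1/Z_0$ is the stationary probability, in that system, of no touch in $(0,\Delta]$.

Fix a leaf $v$, and let $\delta$ be the round-trip time of its link. Its PIT entries last between $\delta$ and $\Delta$ and are separated by exponential waits of rate $w_v\lambda$. For $\lambda\ge\lambda_0$, it holds at time 0 an entry with at least $\delta/2$ left to run with probability at least
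$$p=\frac{\delta/2}{\Delta+1/(w_v\lambda_0)} .$$
This event is determined by the past. When it occurs, requests at $v$ during $(0,\delta/2)$ cause no touch. By Jensen's inequality,
$$1/Z_0\ge e^{-\lambda\Delta}\big(1-p+pe^{\lambda w_v\delta/2}\big)\ge e^{-\lambda(\Delta-c)},\qquad c=pw_v\delta/2 .$$
Thus $A_0\ge1-e^{-c\lambda}$. Since $s\ge c$, Eq. (5) yields $u\ge(1-e^{-c\lambda})^2$, that is,
$$b\ge c-\lambda^{-1}\log(2-e^{-c\lambda}).$$
The right side is positive, continuous and tends to $c$. This proves statement 3 and completes statement 1. ∎

### B. Comparing the Characteristic Times

From now on assume
$$\Lambda\le\varepsilon C,\qquad \varepsilon\le\frac1{200D}. \tag{7}$$
Let $W(t)=\sum_i(1-e^{-\lambda_it})$ and $\varphi=W'$. Define $T_*$ by $W(T_*)=C$, and put $\Phi=\varphi(T_*)$. Since $W(t)\le\Lambda t$, we have $T_*\ge200D$.

The ratio $\lambda e^{-\lambda t}/(1-e^{-\lambda t})$ decreases in $\lambda$. So the average of $\lambda_i$ under the weights $\lambda_ie^{-\lambda_it}$ is at most its average under the weights $1-e^{-\lambda_it}$. This gives $-\varphi'/\varphi\le\Lambda/W$, which by concavity of $W$ is at most $2\varepsilon$ for $t\ge T_*/2$. It follows that
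$$\frac\Phi2\le\varphi(t)\le2\Phi,\qquad \sum_i\lambda_i^2e^{-\lambda_it}\le4\varepsilon\Phi\qquad\text{for }|t-T_*|\le7D. \tag{8}$$

Put $y_i(t)=(1+\lambda_id)/(\lambda_id+e^{\lambda_it})$ and $b_i=b(\lambda_i,T)$. The timer systems have mean occupancy $C$ when their timers, $T_0$ for off and $T$ for on, satisfy
$$\sum_iy_i(T_0)=N-C=\sum_iy_i(T-b_i). \tag{9}$$
For $t\ge0$, the inequality $1+\lambda_id\le e^{\lambda_id}$ gives
$$e^{-\lambda_it}\le y_i(t)\le e^{-\lambda_i(t-d)},\qquad \lambda_ie^{-\lambda_i(t+d)}\le-y_i'(t)\le\lambda_ie^{-\lambda_i(t-d)}.$$
By the first pair of bounds and continuity, both equations in (9) have solutions in $[T_*,T_*+D]$. Fix such solutions, and let $f_i^0$ and $f_i$ be the corresponding rates (4).

Subtracting $\sum y_i(T)$ in (9) gives
$$\sum_i\big[y_i(T_0)-y_i(T)\big]=\sum_i\big[y_i(T-b_i)-y_i(T)\big].$$
The right side is positive, so $T>T_0$. By (8), the left side is at least $(T-T_0)\Phi/2$. The right side is at most $K_1\sum\lambda_i^2e^{-\lambda_i(T-D)}\le4K_1\varepsilon\Phi$. Hence
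$$0<T-T_0\le8K_1\varepsilon .$$

Suppose also that $\varepsilon<b_0/(8K_1)$. By Lemma 3, there is a $\lambda_c\in(0,\lambda_0)$ such that $b(\lambda,T)-(T-T_0)$ has the sign of $\lambda-\lambda_c$ for all $\lambda>0$. By (4), $f_i-f_i^0$ then has the sign of $\lambda_i-\lambda_c$. Eq. (9) supplies the other hypothesis of Lemma 1. We conclude that
$$\sum_if_i\ge\sum_if_i^0,\quad\text{with equality exactly when popularity is uniform.} \tag{10}$$

### C. From Timers to LRU

**Lemma 4.** *Under (7), $L^{(n)}_{\rm on}/n\to\sum f_i$ and $L^{(n)}_{\rm off}/n\to\sum f_i^0$.*

*Proof.* The same argument covers both configurations, and we write $T$ for the relevant timer. Drive the stationary $n$-fold LRU system and the timer system by the same requests. Let $Y$ and $\tilde Y$ be an object's ages in the two systems. Both satisfy (1). Let $\tau$ be the largest age in the LRU cache, so that LRU holds exactly the objects with $0\le Y\le\tau$. Call a time *good* if $\tau\in[T_*-2D,\,T_*+6D]$, and *bad* otherwise.

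*Step 1: bad times have vanishing probability.* For fixed $t$, the number of objects with $g\le t$ is $nW(t)+o(n)$ in probability. If $\tau<T_*-2D$, then at least $nC$ objects have $g\le T_*-D$. The probability of this tends to zero.

A request that starts a download must either see $\tau<T_*-2D$ or have $g\ge T_*-3D$. By PASTA, the law of large numbers and (8), at most $2nD\Phi+o(n)$ downloads are in progress, in probability. If $\tau>T_*+6D$, every object with $g\le T_*+5D$ is cached or being downloaded. But $W(T_*+5D)\ge C+5D\Phi/2$, so this too has vanishing probability.

*Step 2: disagreements are short-lived.* Call a request a *leader* if it arrives with $g>D$. A leader finds no PIT entry for its object in either system. Call a request *discordant* if it arrives at a bad time, or if it is a leader that hits in one system and misses in the other. Let $q_i$ be the rate of discordant requests for one copy of object $i$.

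A non-leader arriving at a good time has $Y,\tilde Y\le2D$, so it starts no download in either system. Only discordant requests can therefore start a download in just one system, and it suffices to prove $q_i\to0$.

Say that an object is *marked* from a discordant request until its next leader. An unmarked object has evolved identically in the two systems since its last leader, so it has $Y=\tilde Y$. Say that an object is *critical* if $g\in[T_*-3D,\,T_*+7D]$.

After a discordant request, the first gap longer than $D$ has length $D$ plus an exponential time of rate $\lambda_i$. So the probability $v_i$ that a copy of $i$ is both marked and critical satisfies
$$v_i\le10D\,q_i\,e^{-\lambda_i(T_*-4D)}.$$
Since $T_*\ge200D$, this implies
$$v_i\le10Dq_i,\qquad \lambda_iv_i\le q_i/2. \tag{11}$$

*Step 3: two counting inequalities.* At good times, let $M_i$ be the number of copies of $i$ whose age $\tilde Y$ lies between $T$ and $\tau$. At bad times, let $M_i=0$. Note that if $\tau$ lies between $Y$ and $\tilde Y$ at a good time, then the object is marked, and by (1) it is critical.

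A discordant leader at a good time thus finds its object either counted in $M_i$ or both marked and critical. PASTA gives $nq_i\le\lambda_i\mathbb EM_i+n\lambda_iv_i+o(n)$. With (11),
$$n\sum_iq_i\le2\sum_i\lambda_i\,\mathbb EM_i+o(n). \tag{12}$$

The set $\{0\le Y\le\tau\}$ has $nC$ members. By (9) and independence, $\{0\le\tilde Y\le T\}$ has $nC$ members up to an error of mean absolute value $o(n)$. At good times, the set $\{0\le\tilde Y\le\tau\}$ differs in size from the second set by $\sum M_i$. It differs from the first set only in objects that are marked and critical, or are being downloaded in just one system. The latter number at most $nd\sum q_i$ on average. With (11),
$$\sum_i\mathbb EM_i\le11Dn\sum_iq_i+o(n). \tag{13}$$

*Step 4: combining the inequalities.* An age of at least $\Delta$ is reset by the next request. So above $\Delta$, the age $\tilde Y$ of a copy of $i$ has density $\lambda_ie^{-\lambda_i(t+c_i)}$ for some constant $c_i$. By (1), $|c_i|\le D$.

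Let $\theta=\mathbb E\big[|\tau-T|\,\mathbf 1_{\rm good}\big]$. The copies are independent in the timer system, so the Glivenko–Cantelli theorem and (8) give
$$\sum_i\mathbb EM_i\ge n\Phi\theta/2-o(n),\qquad \sum_i\lambda_i\,\mathbb EM_i\le4\varepsilon n\Phi\theta+o(n).$$
With (12) and (13), these yield $\theta/2\le88D\varepsilon\,\theta+o(1)$. Since $88D\varepsilon\le0.44$, we get $\theta\to0$. Then (12) gives $q_i\to0$. ∎

Lemma 4 and (10) prove our last result.

**Theorem 3.** *For every network there is an $\varepsilon>0$ with the following property. For all $C<N$ and all rates $\lambda_1,\dots,\lambda_N$ with $\Lambda\le\varepsilon C$,*
$$\lim_{n\to\infty}\frac{L^{(n)}_{\rm on}}{n}\ \ge\ \lim_{n\to\infty}\frac{L^{(n)}_{\rm off}}{n},$$
*with equality exactly when popularity is uniform.*

With a single access router, every round lasts exactly $\Delta$. Then $b=\Delta-\lambda^{-1}\log(1+\lambda\Delta)$, which is strictly increasing for all $\lambda$, and $\varepsilon=1/(200D)$ suffices. For other networks we have not made $\varepsilon$ explicit.

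## V. Numerical Evaluation

Consider $k$ identical access routers attached to the root, with $d=0$. Half the objects have rate 9, half have rate 1, and the cache holds half the catalog. This is the many-object limit of $N=2$, $C=1$. By (3), the load with aggregation off is 2.41.

Table I evaluates (3) as $\Delta$ increases to the value at which $\bar Q=C$. The last column replaces the forwarded streams by Poisson streams of the same rates, as the method of [1] does.

*Table I. Producer load per pair of objects.*

| $k$ | $\Delta$ | Interests aggregated | Load with aggregation | Change | Poisson estimate |
|---|---|---|---|---|---|
| 1 | 0.333 | 70% | 3.00 | +25% | 1.23 |
| 2 | 0.257 | 49% | 2.72 | +13% | 1.72 |
| 10 | 0.205 | 14% | 2.47 | +2.7% | 2.25 |

The Poisson estimate improves with fan-in, as [1] observes. Yet it predicts a saving in every row, including the fan-in of 10 used there.

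Uniform popularity shows why high fan-in does not repair this. The Poisson estimate then lowers the load by exactly the fraction of Interests aggregated. By Theorem 1, the true reduction is zero in the limit whenever $\bar Q<C$. The error of the approximation is as large as the benefit being measured.

## VI. Final Remarks and Conclusions

For routers without caches below an LRU cache, we have shown that: (1) with one layer and instantaneous downloads, aggregation only replaces cached objects by less popular ones; (2) with any tree and instantaneous downloads, the worst-case factor by which it raises the producer's load is exactly $(C+1)/2$; and (3) with any tree and download delay, it raises the limiting load for every non-uniform profile once the request rate per cache slot is small enough. The percentage of aggregated Interests should therefore not be read as a saving for the producer, although aggregation still saves bandwidth on the access links.

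The increase can be modest. By (6), the handicap is about $\lambda\Delta^2/(2k)$ for $k$ identical access routers when $\lambda$ is small.

Our results assume Poisson requests, constant delays and a common popularity profile at all routers. The model of [1] permits our cache placement, but the uniform and edge allocations evaluated there are not covered. Two questions remain open: how access caches affect the sign, and whether Theorem 1 extends to deeper trees.
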